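# Capacitated max k-cut before the capacities are known

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much of the capacitated max $k$-cut problem can be solved before $k$ and the capacities are known. A list of the vertices is turned into a partition by a fixed rule that slices it into consecutive blocks, with the largest block last. For any graph with non-negative edge weights we construct, in a near-linear number of arithmetic operations, two lists such that for every $k$ and all capacities one of them attains half of the optimal value. Under this slicing rule both numbers are best possible: one list cannot guarantee $0.49$, and no fixed number of lists can guarantee more than $1/2$. If the subsets need not be consecutive, one precomputed number per vertex gives an expected ratio that depends on the capacities, exceeds $1/2$ whenever $k\ge3$, and equals $1-1/k$ for equal sizes.

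## 1 Introduction

An instance of the capacitated max $k$-cut problem consists of a graph with non-negative edge weights and $k$ capacities. The vertices must be divided into $k$ subsets that respect the capacities, so as to maximize the weight of the edges between different subsets. Gaur, Krishnamurti and Kohli [7] weight the swaps of a local search by the subset sizes, with the aim of making its guarantee independent of these sizes. We ask whether the *computation* can be made independent of them. Can the vertices be listed in advance so that, whatever capacities are announced, filling the subsets from the list gives a good cut?

We answer this question for a fixed rule that fills the largest subset last. Every graph has two lists whose average value is at least half of the optimum, simultaneously for all $k$ and all capacities (Theorem 1). More lists do not help: a ratio above $1/2+\epsilon$ can require $\Omega_\epsilon(\log n)$ lists on $n$ vertices, and no random list guarantees it (Theorem 2). Fewer do not suffice: one list can guarantee $1/4$ but not $0.49$ (Theorem 3). These limits hold regardless of running time.

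The lists are built from one number per vertex, which we call its level. If subsets need not be consecutive, we can keep the levels and discard the graph. A random partition based on the levels attains the ratio $1-\sum_i p_i^2$ in expectation, where the $p_i$ are the relative subset sizes after the largest has been capped at the sum of the others. This is asymptotically optimal among rules that see only isomorphism-invariant vertex labels (Theorem 4).

*Related problems.* For arbitrary $k$ and unequal sizes, the best published ratio we know is the $1/2$ of Ageev and Sviridenko [1], who solve and round a linear program for each size vector. Theorem 1 obtains this ratio for all size vectors at once, and Theorem 4 exceeds it for each vector with $k\ge3$, though not by a uniform margin.

The bound $1-1/k$ stated in [7] applies only if the search stops, which it need not do when the sizes differ. On $K_5$ with capacities $1$ and $4$, the swap condition always reads $12>8$. That paper has an erratum, and we claim no novelty for this observation.

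When the sizes are known, semidefinite programming gives larger ratios in special cases. It gives $0.858-\epsilon$ for $k=2$ [10, 12], $0.795$ for three equal subsets [9], and slightly more than $1-1/k$ for $k$ equal subsets [3].

The work closest in spirit is that of Hassin and Rubinstein [8]. They find one matching that is good for every cardinality and apply it to metric clustering with given sizes. Incremental maximization [4, 5] seeks a list all of whose prefixes are good. The results there require a monotone objective and select a single subset, so they do not apply to cuts. We know of no earlier treatment of the present question.

Our levels come from the primal-dual method for partial vertex cover of Gandhi, Khuller and Srinivasan [6] and Mestre [11]. Lemmas 1 and 2(a) adapt their argument to unit vertex costs. We also use a paired form of the greedy cut of Sahni and Gonzalez [13]. Section 4 uses Srinivasan's dependent rounding [14] and an edge-by-edge comparison in the manner of pipage rounding [2].

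*Applications.* One motivation in [7] is to keep competing television commercials out of the same break. The conflicts are known early, while the number and lengths of the breaks may change during a live program. By Theorem 1, one coin tossed in advance selects a running order that has half of the optimal value in expectation for any given capacities, provided the breaks are filled by the slicing rule below.

## 2 A two-list algorithm

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices, $m$ edges and total weight $W$. Edges of weight zero are deleted, and $w(u,v)=0$ if $uv$ is not an edge. We write $w(U)$ for the weight inside a set $U$, and $w(U,U')$ for the weight between disjoint sets. We write $\operatorname{cov}(U)$ for the weight of the edges that meet $U$, and $y^+$ for $\max(y,0)$.

A *capacity vector* consists of positive integers $s_1,\dots,s_k$ with $2\le k\le n$ and $\sum_i s_i\ge n$. Its optimal value is denoted by OPT. Repeatedly lower a largest capacity by one until the sum is $n$. Number the subsets so that the resulting *sizes* satisfy $n_1\ge\dots\ge n_k\ge1$, and put

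$$t=n-n_1 .$$

A *list* is an ordering $\pi$ of $V$. To *slice* it is to cut it into consecutive blocks of lengths $n_2,n_3,\dots,n_k,n_1$, in this order. We denote the value of the resulting partition by $\mathrm{ALG}(\pi)$.

The following algorithm sees neither $k$ nor the capacities.

*Levels.* Give each edge a number $z_e$, and raise all of these from zero at unit speed. The *load* of a vertex $u$ is $\sum_{e\ni u}w_ez_e$. When it reaches one, the current time becomes the *level* $z_u$, and the numbers of the edges at $u$ stop rising. A vertex whose load never reaches one has level $\infty$. At the end,

$$z_{uv}=\min(z_u,z_v)<\infty\quad(uv\in E),\qquad \sum_{e\ni u}w_ez_e\le1\quad(u\in V), \tag{1}$$

and the load equals one whenever $z_u<\infty$. Sort the vertices as $v_1,\dots,v_n$ by non-decreasing level, and let $T_r=\{v_1,\dots,v_r\}$.

*Letters.* Let $h=\lfloor n/2\rfloor$ and $H=\{1,\dots,h\}$. For $j=1,\dots,h$, name one vertex of the pair $\{v_{2j-1},v_{2j}\}$ as $a_j$ and the other as $b_j$. Choose the names so that at least half of the weight from this pair to earlier pairs joins different letters.

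For $i,j\in H$, define the same-letter and different-letter weights

$$S_{ij}=w(a_i,a_j)+w(b_i,b_j),\qquad D_{ij}=w(a_i,b_j)+w(b_i,a_j).$$

Let $S(I,J)$ and $D(I,J)$ be their sums over $I\times J$. For every prefix $P=\{1,\dots,p\}$, the choice of names gives

$$D(P,P)\ \ge\ \tfrac12\bigl(S(P,P)+D(P,P)\bigr)=w(T_{2p}). \tag{2}$$

Put $\sigma=S(H,H)/2$ and $\delta=D(H,H)/2$. Then $\sigma\le\delta$ and $\sigma+\delta=w(T_{2h})$.

*Reordering.* Let $d_j=D(\{j\},H)$, so that $\sum_jd_j=2\delta\ge\sigma$. Choose $\theta_1,\dots,\theta_h\in[0,1]$ in turn so that

$$\sum_{j\le p}\theta_jd_j=\min\Bigl(\sigma,\ \sum_{j\le p}d_j\Bigr)\quad\text{for all }p. \tag{3}$$

Put $c_i=\sum_j(1-\theta_j)D_{ij}$. These numbers sum to $2\delta-\sigma$.

Split $H$ into sets $Y$ and $Y'$, each of size at least $\lfloor h/2\rfloor$, with $S(Y,Y')\ge\sigma/2$. To do so, pair the indices arbitrarily and apply the letter rule to the weights $S_{ij}$, putting a leftover index on its better side. Let $Y$ be the side with the smaller sum of the $c_i$, and define

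$$g_i=S(\{i\},Y')-c_i\qquad(i\in Y).$$

Let $\tau(1),\dots,\tau(h)$ enumerate $Y$ by non-increasing $g_i$, followed by $Y'$.

*Output.* Return the lists

$$\pi=(a_1,\dots,a_h,\ b_{\tau(1)},\dots,b_{\tau(h)}),\qquad \pi'=(b_1,\dots,b_h,\ a_{\tau(1)},\dots,a_{\tau(h)}).$$

If $n$ is odd, append $v_n$ to both.

The levels can be computed with a heap, with one update per edge. The other steps sort and make a constant number of passes over the edges. The algorithm therefore takes $O((m+n)\log n)$ arithmetic operations.

## 3 Worst-case analysis

We first show that the levels bound the optimal value for every capacity vector.

**Lemma 1** *For every capacity vector and every $\lambda\ge0$,*

$$\mathrm{OPT}\le\sum_{e\in E}w_e(1-\lambda z_e)^++\lambda t .$$

*Proof* A capacity is lowered only while it is a largest one. Hence $n_i\ge\min(s_i,n_1-1)$ for all $i$, strictly for $i=1$, and so $\sum_i\min(s_i,n_1-1)<n$. Every feasible partition therefore has a subset with at least $n_1$ vertices.

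Let $O$ be the complement of such a subset in an optimal partition. Then $|O|\le t$, and $O$ meets every cut edge. Multiply the inequality $1\le(1-\lambda z_e)^++\lambda z_e$ by $w_e$ and sum over the edges that meet $O$. By (1), the second terms add up to at most $\lambda|O|$. □

**Lemma 2** *(a) If $2t\le n$, then $\operatorname{cov}(T_{2t})\ge\mathrm{OPT}$. (b) If $n/2\le r\le n$, then $w(T_r)\ge w(V\setminus T_r)$.*

*Proof* Put $r=2t$ in part (a). In both parts, let $T=T_r$ and let $\zeta$ be the level of $v_r$. If $\zeta=\infty$, then $T$ meets every edge and both claims hold. Otherwise all vertices of $T$ have load one. The edges that meet $T$ have $z_e\le\zeta$, and the other edges have $z_e\ge\zeta$.

For (a), summing the loads in $T$ gives $t\le\sum_{e\cap T\ne\emptyset}w_ez_e$. Lemma 1 with $\lambda=1/\zeta$ then gives

$$\mathrm{OPT}\le\sum_{e\cap T\neq\emptyset}w_e(1-\lambda z_e)+\lambda\sum_{e\cap T\ne\emptyset}w_ez_e=\operatorname{cov}(T).$$

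For (b), subtract the loads outside $T$ from those inside. The edges leaving $T$ cancel, and

$$0\le r-(n-r)\le2\sum_{e\subseteq T}w_ez_e-2\sum_{e\subseteq V\setminus T}w_ez_e\le2\zeta\bigl(w(T)-w(V\setminus T)\bigr).\qquad\square$$

A block that crosses the middle of a list contains both letters, so it can leave different-letter edges uncut. The reordering step limits this loss wherever the block begins.

**Lemma 3** *Let $P$ be a prefix of $H$ and $K=H\setminus P$. Let $X=\{\tau(1),\dots,\tau(\ell)\}$ with $\ell\le h/2$. Then*

$$S(X,H\setminus X)-D(X,K)\ \ge\ \sigma-\delta-\bigl(\sigma-D(P,H)\bigr)^+ .$$

*Proof* We have $X\subseteq Y$, so $S(X,H\setminus X)\ge S(X,Y')$. Splitting $D_{ij}$ into $(1-\theta_j)D_{ij}+\theta_jD_{ij}$ and using (3) gives

$$D(X,K)\le\sum_{i\in X}c_i+\sum_{j\in K}\theta_jd_j=\sum_{i\in X}c_i+\bigl(\sigma-D(P,H)\bigr)^+ .$$

It remains to show that $\sum_{i\in X}g_i\ge\sigma-\delta$. By the choice of $Y$,

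$$\sum_{i\in Y}g_i\ge\frac\sigma2-\frac{2\delta-\sigma}2=\sigma-\delta .$$

An initial sum of a non-increasing sequence is either non-negative or at least the total sum. Since $\sigma-\delta\le0$, the claim follows. □

**Theorem 1** *The two lists satisfy $\mathrm{ALG}(\pi)+\mathrm{ALG}(\pi')\ge\mathrm{OPT}$ for every $k$ and every capacity vector.*

*Proof* Suppose first that $t\le h$, and let $P=\{1,\dots,t\}$. Slicing $\pi$ separates $a_1,\dots,a_t$ from all other vertices, and slicing $\pi'$ does the same for $b_1,\dots,b_t$. Thus every different-letter edge inside $T_{2t}$ is cut twice, and every edge leaving $T_{2t}$ is cut at least once. By (2) and Lemma 2(a),

$$\mathrm{ALG}(\pi)+\mathrm{ALG}(\pi')\ge D(P,P)+w(T_{2t},V\setminus T_{2t})\ge\operatorname{cov}(T_{2t})\ge\mathrm{OPT}.$$

Now suppose that $t>h$, so that $n_1\le h$. We show that the two values add up to at least $W$. If $n$ is odd, each neighbor of $v_n$ occupies one of the first $h$ positions in one of the lists. It is then outside the last block, so every edge at $v_n$ is cut at least once. It suffices to show that the edges inside $T_{2h}$ contribute at least $\sigma+\delta$.

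If a block ends at position $h$, they contribute at least $2\delta\ge\sigma+\delta$. Otherwise some block occupies positions $p+1,\dots,h+\ell$ with $p<h$ and $\ell\ge1$. It is not the first block, because $n_2\le h$. It is not the last, because $t>h$. Its length therefore satisfies

$$h-p+\ell\le n_2\le p\qquad\text{and}\qquad h-p+\ell\le n_1\le h+1-\ell .$$

The first chain gives $2p\ge h+1\ge n/2$. The second gives $\ell\le h/2$, since $h-p\ge1$.

Let $P=\{1,\dots,p\}$, and take $K$ and $X$ as in Lemma 3. Slicing $\pi$ separates the three sets

$$\{a_i:i\in P\},\qquad\{a_i:i\in K\}\cup\{b_i:i\in X\},\qquad\{b_i:i\in H\setminus X\}.$$

Slicing $\pi'$ does the same with the letters exchanged. The total contribution is therefore at least

$$2\delta-D(X,K)+S(P,K)+S(X,H\setminus X)\ \ge\ \sigma+\delta+S(P,K)-\bigl(\sigma-D(P,H)\bigr)^+,$$

by Lemma 3. We finish by showing that $D(P,H)+S(P,K)\ge\sigma$. Inequality (2) gives

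$$D(P,H)+S(P,K)\ge w(T_{2p})+w(T_{2p},T_{2h}\setminus T_{2p}).$$

Since $2p\ge n/2$, Lemma 2(b) gives $w(T_{2p})\ge w(T_{2h}\setminus T_{2p})$. The right-hand side above is thus at least $w(T_{2h})/2=(\sigma+\delta)/2\ge\sigma$. □

We next show that neither the ratio nor the number of lists can be improved. Both proofs use the following capacity vectors.

Let $Z$ be a set of $q\ge2$ vertices and let $j\ge0$. Suppose that $n\ge2q^{j+1}$ and that there are at least $q^{j+1}$ isolated vertices outside $Z$. The *test* $(Z,j)$ has $q$ capacities equal to $q^j$ and one equal to $n-q^{j+1}$. We can put the vertices of $Z$ in different small subsets and fill these subsets with isolated vertices. Hence $\mathrm{OPT}\ge\operatorname{cov}(Z)$.

Call $j$ a *gap* of a list if no vertex of $Z$ has its position in $(q^j,q^{j+1}]$. These intervals are disjoint, so all but at most $q$ values of $j$ are gaps. If $j$ is a gap, slicing for the test $(Z,j)$ places all of $Z$ in the first and last blocks.

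**Theorem 2** *For every $\epsilon>0$ and integer $r\ge1$ there is an unweighted graph, with $\log n=O_\epsilon(r)$, that has the following properties.*

*(a) For any $r$ lists, there is a capacity vector on which each has value at most $(1/2+\epsilon)\mathrm{OPT}$.*

*(b) For any random list, there is a capacity vector on which its expected value is at most $(1/2+\epsilon)\mathrm{OPT}$.*

*Proof* Choose $q$ so that $\frac q{2(q-1)}+\frac1q\le\frac12+\epsilon$, and put $L=rq^2$ and $n=2q^L$. Let $Z$ be a clique on $q$ vertices, with all other vertices isolated. Consider the tests $(Z,j)$ for $0\le j<L$. Each has $\mathrm{OPT}=\binom q2$. At a gap, the value of a list is at most $q^2/4=\frac q{2(q-1)}\mathrm{OPT}$.

Since $L>rq$, any $r$ lists have a common gap, which proves (a). For a random list, some $j$ fails to be a gap with probability at most $q/L\le1/q$, which proves (b). □

**Theorem 3** *(a) Every graph has a list with value at least $\mathrm{OPT}/4$ for every capacity vector. (b) There is a weighted graph in which every list has value below $0.49\,\mathrm{OPT}$ for some capacity vector.*

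*Proof* (a) Keep the pairs of Section 2, but choose the names in pair $j$ to maximize

$$\Phi_j=\sum_{i\le i'\le j}w(a_i,b_{i'})+\tfrac12\,w\bigl(\{a_1,\dots,a_j\},V\setminus T_{2j}\bigr).$$

If these two names are chosen at random, the edges that meet $T_{2j-2}$ keep their contribution in expectation. Each other edge that meets pair $j$ contributes at least a quarter of its weight in expectation. By induction, $\Phi_j\ge\operatorname{cov}(T_{2j})/4$.

Use the list $(a_1,\dots,a_h,b_1,\dots,b_h)$, followed by $v_n$ if $n$ is odd. If $t\le h$, all edges counted in $\Phi_t$ are cut, and Lemma 2(a) applies. If $t>h$, all blocks have length at most $h$. The ends of an edge counted in $\Phi_h$ are at least $h$ positions apart, so the value is at least $\Phi_h\ge W/4$.

(b) Take an edge $uv$ of weight $3$. Add a clique $Q$ on $N$ new vertices with total weight $18$, and join $u$ to all of $Q$ with total weight $9$. Add a clique $Q'$ on $N'$ new vertices with total weight $10$, and join $v$ to all of $Q'$ with total weight $5$. Each total is divided equally among its edges. The remaining vertices are isolated.

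We choose $N$ large, then $N'$ large in terms of $N$, and then $n$ large in terms of both. The terms written $o(1)$ can be made arbitrarily small in this way.

Suppose that $Q\cup\{u\}$ lies in at most two blocks, with a fraction $y$ of $Q$ separated from $u$. The weight cut inside this set is

$$9y+36y(1-y)+o(1)\le\tfrac{225}{16}+o(1).$$

The corresponding bound for $Q'\cup\{v\}$ is $\tfrac{125}{16}+o(1)$.

Assume that some list attains $0.49\,\mathrm{OPT}$ for every capacity vector. We apply three tests.

First take $Z=\{u,v\}$ and a gap $j\le2$, so that $\mathrm{OPT}\ge17$. At most eight vertices lie outside the last block. If $u$ is in the last block, the value is at most the weighted degree of $v$ plus $o(1)$, which is $8+o(1)<0.49\cdot17$. Hence $u$ is in the first block, and its position is at most $4$.

Next take $Z=\{u,v\}\cup Q$ and a gap $j$ with $1\le j\le N+3$, so that $\mathrm{OPT}\ge35$. At most $(N+2)^{N+4}$ vertices lie outside the last block, and each vertex of $Q'$ has weighted degree $25/N'$. If $v$ is in the last block, the value is therefore at most

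$$3+\tfrac{225}{16}+o(1)<0.49\cdot35 .$$

Hence $v$ is in the first block, and its position is at most $(N+2)^{N+3}\le N'$.

Finally take $Z=\{u,v\}\cup Q\cup Q'$ and a gap $j$ with $1\le j\le|Z|+1$, so that $\mathrm{OPT}=45$. The first block has more than $N'$ positions, so it contains both $u$ and $v$. The value is at most

$$\tfrac{225}{16}+\tfrac{125}{16}+o(1)<0.49\cdot45,$$

a contradiction. □

## 4 Partitioning from the levels alone

We now allow subsets that are not consecutive in any fixed list. Define

$$\hat n_1=\min(n_1,t),\qquad\hat n=\hat n_1+t,\qquad\rho=1-\frac{\hat n_1^2+n_2^2+\dots+n_k^2}{\hat n^2}.$$

None of $\hat n_1,n_2,\dots,n_k$ exceeds $\hat n/2$. Hence $\rho\ge1/2$, with equality only for $k=2$. For equal sizes, $\rho=1-1/k$.

A *label rule* first labels the vertices without knowing the capacities, in a way that is preserved by isomorphisms of weighted graphs. It then draws a feasible partition of the labeled vertices, given the capacities but not the edges. The levels are labels of this kind.

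**Theorem 4** *(a) There is a label rule, with the levels as labels, whose expected value is at least $\rho\,\mathrm{OPT}$ for every graph and every capacity vector.*

*(b) For any capacity vector with sum $n$ and with $\hat n$ even, no label rule guarantees an expected ratio above $\rho\,\hat n/(\hat n-1)$.*

*Proof* (a) If $n_1\le t$, take a uniformly random partition with sizes $n_1,\dots,n_k$. An edge is uncut with probability $\sum_i\frac{n_i(n_i-1)}{n(n-1)}\le1-\rho$.

Suppose that $n_1>t$. Put $\gamma=\sum_{i\ge2}n_i^2/t^2$, so that $1+\gamma=4(1-\rho)$. Define the continuous non-increasing function

$$f(y)=\frac{\rho(1-y)}{1-\rho y}\quad(0\le y\le1),\qquad f(y)=0\quad(y>1).$$

Let $F$ be the set of vertices of finite level. We choose $\lambda\ge0$ and $x\in[0,1]^V$ with $\sum_ux_u=t$ and with $x_u=f(\lambda z_u)$ on $F$, as follows.

If $\rho|F|\ge t$, solve $\sum_{u\in F}f(\lambda z_u)=t$ and set $x_u=0$ outside $F$. Otherwise take $\lambda=0$ and divide $t-\rho|F|$ equally among the vertices outside $F$. This is possible because $t<n/2\le\rho n$. In both cases (1) gives

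$$\lambda\sum_{uv\in E}w_{uv}z_{uv}(x_u+x_v)=\lambda t. \tag{4}$$

Srinivasan [14] shows that, for any $x\in[0,1]^V$ with integer sum $t$, one can efficiently draw a set $R$ of exactly $t$ vertices with $\Pr[u\in R]=x_u$ and $\Pr[u,v\in R]\le x_ux_v$ for all $u\ne v$. Draw such a set, and let $V\setminus R$ be the first subset. Divide $R$ uniformly at random into subsets of sizes $n_2,\dots,n_k$. Two vertices of $R$ share a subset with probability at most $\gamma$. Hence an edge $uv$ is cut with probability at least

$$x_u+x_v-4(1-\rho)x_ux_v. \tag{5}$$

Assume that $z_u\le z_v$, and put $y=\lambda z_{uv}$. If $y\le1$, then $x_u=f(y)$ satisfies

$$(1-\rho y)x_u=\rho(1-y),\qquad(1-\rho y)(1-x_u)=1-\rho .$$

Expression (5) therefore equals

$$\rho(1-y)+\rho y(x_u+x_v)+(1-\rho y)(1-2x_u)^2x_v ,$$

whose last term is non-negative. If $y>1$, then $x_u=x_v=0$. In either case the edge is cut with probability at least $\rho\bigl[(1-y)^++y(x_u+x_v)\bigr]$. Summing with weights and using (4) and Lemma 1, we find that the expected value is at least

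$$\rho\Bigl[\sum_ew_e(1-\lambda z_e)^++\lambda t\Bigr]\ge\rho\,\mathrm{OPT}.$$

(b) Fix a set $U$ of $\hat n$ vertices. Let the edges form a uniformly random perfect matching of $U$, with unit weights. The labels are the same for every matching, so the output of the rule is independent of the matching.

Suppose that the output puts $m_i$ vertices of $U$ in subset $i$. If $\hat n=n$, then $m_i=n_i$ for all $i$. Otherwise write $m_i=n_i-e_i$ for $i\ge2$, where $e_i\ge0$. Then $m_1=t+\sum_{i\ge2}e_i$ and

$$\sum_im_i^2\ge t^2+\sum_{i\ge2}n_i^2+2\sum_{i\ge2}e_i(t-n_i).$$

In both cases $\sum_im_i^2\ge(1-\rho)\hat n^2$. The expected fraction of edges cut is thus

$$\frac{\hat n^2-\sum_im_i^2}{\hat n(\hat n-1)}\le\frac{\rho\,\hat n}{\hat n-1}.$$

Some fixed matching therefore satisfies the same bound.

An optimal partition cuts every edge. To see this, write down $\hat n_1,n_2,\dots,n_k$ places, subset by subset, and give the $j$-th edge the places $j$ and $j+\hat n/2$. These belong to different subsets because no subset has more than $\hat n/2$ places. □

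The equation for $\lambda$ need not be solved exactly. Bisection gives $t\le\sum_ux_u\le(1+\epsilon)t$, and (4) then holds with "$\ge$". Scaling $x$ down to sum $t$ reduces (5) by a factor of at most $1+\epsilon$.

Two questions remain open. We have not determined the best ratio for a single list, which Theorem 3 places between $1/4$ and $0.49$. Also, our impossibility results for lists apply to every slicing rule that puts the largest block at a fixed end, since the other blocks in each test are equal and lists can be reversed. They do not cover rules that put the largest block in the interior.
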